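\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\nM}{|\mathcal{M}|}
\newcommand{\nK}{|\mathcal{K}|}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\plate}{p_{\mathrm{late}}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{\textbf{Bounds on the key length of quantum enigma machines}\\
\textbf{in the presence of loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum data locking encrypts a long, uniformly distributed message with a key
of constant length. We ask how long the key must be if the receiver gets only a
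fraction $1/t$ of the ciphertext, where $t$ is an integer. Our main result is an
optimal quantum analogue of Shannon's bound. Suppose that each of $t$ disjoint
parts of the ciphertext suffices to decrypt without error, and that the cipher
is secure for every outcome of the eavesdropper's measurement, as in the
original definition of the locking capacity. Then the key is at least $1-1/t$
times as long as the message, less one bit. This holds in every dimension and
for entangled and randomized ciphertexts. We construct ciphers that meet the
bound up to an additive term independent of the message length. Two further
results allow decoding errors and do not need outcome-by-outcome security.
First, for a key of $\ell$ bits, some key-independent measurement of the
ciphertext lets an eavesdropper who learns the key afterwards decrypt with
probability at least $2^{-\ell/t}$, up to Fano terms in the exponent, and the
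factor $1/t$ is optimal. Second, for coherent-state codewords that are
determined by the message and the key, the strong locking capacity of a
pure-loss channel is zero for every transmissivity below one, and the weak
locking capacity is zero for every transmissivity below one half.
\end{abstract}

\section{Introduction}

A classical cipher that hides its message from an adversary of unlimited
computing power needs a key as long as the message \cite{S49}. Quantum
ciphertexts escape this bound if the message is uniformly distributed and
security is judged by what the adversary can learn from a measurement. This is
the \textit{locking effect} \cite{DHLST04,HLSW04}. In the scheme of Fawzi,
Hayden, and Sen (FHS), the key length depends on the desired level of security
and not on the length of the message \cite{FHS13}. Lloyd proposed an optical
realization, which he named the quantum enigma machine \cite{QEM}.

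An optical cipher has to cope with loss, and over a long link most of the
ciphertext never arrives. Guha \textit{et al.} began the study of locking over
noisy channels \cite{GHK14}. They defined a \textit{strong} locking capacity, for
an adversary who holds the channel input, and a \textit{weak} one, for an
adversary who holds the environment. A quantum error-correcting code carries the
FHS scheme through any channel with positive quantum capacity, whereas an
entanglement-breaking channel cannot lock at all. A channel that loses half or
more of its input lies between these two cases. For such a channel the general
upper bound of Ref.~\cite{GHK14} can be nearly as large as the classical
capacity, and so it leaves open whether a short key is enough.

Later work gave grounds for optimism. Winter showed that the weak locking
capacity can far exceed the private capacity, and he suggested that strong
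locking should be possible through channels that deliver one of several
symmetric systems \cite{W17}. Lupo and Lloyd found protocols for noisy and lossy
channels that consume key at a positive rate, and they recycle this key under an
assumption on the adversary's quantum memory \cite{LL14,LL15a,LL15b}. These are
statements about what can be achieved. They do not tell us how much key is
necessary.

The difficulty is redundancy. If a fraction $1/t$ of the ciphertext is enough to
decrypt, then an adversary who intercepts all of it holds $t$ encryptions of one
message and can compare them with each other. Trying a different key on each
would cost the cipher only $\log_2 t$ bits of key. We show that the comparison
is far more damaging than this. For ciphers that decrypt without error and meet
the security criterion of Refs.~\cite{FHS13,GHK14}, two readable parts already
force the key to be half as long as the message.

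\section{Summary of results}

We write $\nM$ and $\nK$ for the numbers of messages and keys.
Section~\ref{sec:review} reviews the security criteria in use and defines what
it means for a cipher to be readable $t$ times.

Section~\ref{sec:shannon} contains our main result. If a cipher is readable $t$
times without error, and every measurement outcome leaves the message within
variational distance $\delta$ of uniform, then
\begin{equation}
\nK\geq(1-\delta/2)\,\nM^{1-1/t}. \label{eq:main}
\end{equation}
For $t=1$ this is no restriction, as the FHS scheme requires, and for
$t\rightarrow\infty$ it is Shannon's bound. We then construct ciphers that
attain \eqref{eq:main} up to a factor depending only on $t$ and $\delta$. More
generally, for ciphers that decrypt exactly from any $r$ out of $n$ large
shares, with $r$ dividing $n$, we find the whole trade-off between message
length, key length, and share size. The lower bound carries over to memoryless
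erasure and pure-loss channels when the decoder's failures are announced by a
test that does not use the key.

The outcome that proves \eqref{eq:main} may be a very improbable one. The next
two sections therefore give attacks whose success is averaged over all outcomes,
and both allow decoding errors. Section~\ref{sec:strength} considers an
adversary who measures at once and learns the key later. By guessing the key she
decrypts with probability about $\nK^{-1}$. Against any cipher that is readable
$t$ times, she can achieve $\nK^{-1/t}$, with corrections that vanish with the
decoding error. We show that the exponent $1/t$ cannot be improved.

Section~\ref{sec:coherent} treats the coherent-state protocols of
Ref.~\cite{GHK14}, in which the message and the key determine a multimode
coherent state. Their strong locking rate is at most
$g(N_S)-\log_2(1+N_S)$ at mean photon number $N_S$, and Ref.~\cite{GHK14} asks
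whether this rate is achievable. We prove that with any loss at all, no positive
rate is achievable with a sublinear key. On a pure-loss channel of
transmissivity $\eta<1$, the message rate $R$ and key rate $\kappa$ satisfy
\[
R\leq\kappa+g\!\left(\frac{\eta\,\kappa\ln2}{1-\eta}\right),
\]
whatever the energy of the codewords.

We do not prove \eqref{eq:main} for general ciphers whose decoding error is
merely small, or that are secure only on average. Section~\ref{sec:end} states
an entropy inequality that would give this extension, along with other open
questions.

\section{Notation}

We write $\log$ for the base-two logarithm and $h_2$ for the binary entropy, and
we set $g(x)\equiv(x+1)\log(x+1)-x\log x$. The von Neumann entropy of a system
$A$ is $H(A)$. As usual, $H(A|B)\equiv H(AB)-H(B)$ and
$I(A;B|C)\equiv H(A|C)-H(A|BC)$. For a classical variable $X$, the accessible
information $I_{\acc}(X;A)$ is the supremum of $I(X;Y)$ over the outcomes $Y$ of
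measurements on $A$. We describe a classical-quantum state by its unnormalized
conditional states $\tau_x$, so that it equals
$\sum_x|x\rangle\langle x|\otimes\tau_x$, and we indicate marginals by
superscripts. The symbol $\Vert\cdot\Vert$ denotes the norm of a vector or the
operator norm. For a Hermitian operator $T$, $\{T\geq\lambda\}$ is the projector
onto its eigenvalues that are at least $\lambda$, and similarly for the other
inequality signs. Hilbert spaces are separable, and may be infinite-dimensional
unless we say otherwise. Sets of messages and keys are finite.

\section{Review of locking protocols}
\label{sec:review}

A \textit{cipher} is a family of states $\rho_{m,k}$ of a system $A$, indexed by
a message $m\in\mathcal{M}$ and a key $k\in\mathcal{K}$. The message $M$ and key
$K$ are uniform and independent. The states may be mixed, so that Alice is free
to use private randomness. A \textit{decoder} consists of one POVM
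$\{\Lambda_m^{k}\}_m$ for each key, and its error is the probability that the
outcome differs from $M$. Unless stated otherwise, Eve holds all of $A$.

\begin{definition}[Security]
A cipher is \emph{pointwise $\delta$-secure} if, for every measurement on $A$
and every outcome $y$ of positive probability,
\begin{equation}
\sum_m\Big|\,p_{M|Y}(m|y)-\frac{1}{\nM}\Big|\leq\delta. \label{eq:security}
\end{equation}
It is \emph{$\delta$-secure on average} if, for every measurement, the average
of the left-hand side over $y$ is at most $\delta$.
\end{definition}

The pointwise criterion is that of Refs.~\cite{FHS13,GHK14}, and the average
criterion is that of Ref.~\cite{W17}. We shall use the following result as a
building block.

\begin{theorem}[FHS \cite{FHS13}]
\label{thm:FHS}
For every $\delta\in(0,1/2)$ and every sufficiently large integer $b$, there is
a pointwise $\delta$-secure cipher that encrypts $b$ bits into $b$ qubits, has a
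decoder with no error, and uses a key of $O(\log(1/\delta))$ bits.
\end{theorem}

The next definition isolates the one property of loss that we need in
Sections~\ref{sec:shannon} and \ref{sec:strength}.

\begin{definition}[Readable $t$ times]
A cipher is \emph{readable $t$ times with error $\varepsilon$} if there is a
channel from $A$ to systems $B_1,\ldots,B_t$, independent of the key, such that
each $B_i$ admits a decoder with error at most $\varepsilon$.
\end{definition}

A channel $\mathcal{N}$ is called \textit{$t$-extendible} if there is a channel
with $t$ outputs all of whose marginals equal $\mathcal{N}$. Tensor powers of a
$t$-extendible channel are $t$-extendible, and a cipher that can be decoded at
the output of such a channel is readable $t$ times with the same error. An
erasure channel with erasure probability at least $1-1/t$ is $t$-extendible,
since we can hand the input to one of $t$ receivers chosen at random. So is a
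pure-loss bosonic channel with transmissivity at most $1/t$, since we can divide
the light on a $t$-port beamsplitter.

\section{A Shannon bound for loss-tolerant ciphers}
\label{sec:shannon}

\subsection{The key is at least a fraction $1-1/t$ of the message}

Eve's attack is simple to describe. She projects $B_1,\ldots,B_t$ onto the
product vector on which the average ciphertext has the greatest weight. The
decoders map product vectors to product vectors, and none of these can do better
than the one that she chose. This forces her posterior distribution to be
concentrated. (The optimality of a maximizing product vector is also the tool
behind the de Finetti theorems of Jeronimo, Wu, and Xu \cite{JWX26}.)

\begin{proposition}
\label{prop:attack}
Let $\tau_{m,k}$ be positive trace-class operators on $B_1\cdots B_t$ with
$\tau\equiv\sum_{m,k}\tau_{m,k}\neq0$. Suppose that for each $i$ and $k$, the
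marginals $\tau_{m,k}^{B_i}$ for different $m$ have orthogonal supports. Then for
every $\gamma>0$ there is a product unit vector
$|\phi\rangle=|\phi_1\rangle\otimes\cdots\otimes|\phi_t\rangle$ with
$\langle\phi|\tau|\phi\rangle>0$ such that the distribution
\[
p(m)\equiv\sum_kp(m,k),\qquad
p(m,k)\equiv\frac{\langle\phi|\tau_{m,k}|\phi\rangle}{\langle\phi|\tau|\phi\rangle},
\]
satisfies
\begin{equation}
\sum_mp(m)^{1/t}\leq(1+\gamma)\,\nK. \label{eq:renyi}
\end{equation}
In finite dimensions one can take $\gamma=0$.
\end{proposition}

\begin{proof}
Let $s>0$ be the supremum of $\langle\phi|\tau|\phi\rangle$ over product unit
vectors, and choose $|\phi\rangle$ with
$\langle\phi|\tau|\phi\rangle\geq s/(1+\gamma)$. In finite dimensions the
supremum is attained. Let $\Pi_{m,k}^{i}$ project onto the support of
$\tau_{m,k}^{B_i}$, and set
\[
q_i(m,k)\equiv\langle\phi_i|\Pi_{m,k}^{i}|\phi_i\rangle,\qquad
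|\phi_{m,k}\rangle\equiv\bigotimes_{i=1}^{t}\Pi_{m,k}^{i}|\phi_i\rangle .
\]
By hypothesis, $\sum_mq_i(m,k)\leq1$ for all $i$ and $k$. We then have
\begin{align*}
\langle\phi|\tau_{m,k}|\phi\rangle
&=\langle\phi_{m,k}|\tau_{m,k}|\phi_{m,k}\rangle\\
&\leq\langle\phi_{m,k}|\tau|\phi_{m,k}\rangle\\
&\leq s\prod_{i=1}^{t}q_i(m,k).
\end{align*}
The equality holds because the support of a positive operator lies in the tensor
product of the supports of its marginals. The first inequality is
$\tau_{m,k}\leq\tau$. The second follows from the definition of $s$, because
$|\phi_{m,k}\rangle$ is a product vector of squared norm $\prod_iq_i(m,k)$. Thus
$p(m,k)\leq(1+\gamma)\prod_iq_i(m,k)$. Subadditivity of $x\mapsto x^{1/t}$ and
the inequality between the geometric and arithmetic means give
\[
\sum_mp(m)^{1/t}\leq\sum_{m,k}p(m,k)^{1/t}
\leq(1+\gamma)\sum_{m,k}\frac{1}{t}\sum_{i=1}^{t}q_i(m,k)\leq(1+\gamma)\,\nK .\qedhere
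\]
\end{proof}

\begin{theorem}
\label{thm:main}
A pointwise $\delta$-secure cipher that is readable $t$ times without error
satisfies
\[
\nK\geq(1-\delta/2)\,\nM^{1-1/t}.
\]
If instead it is readable $t$ times with error $\varepsilon$, and
$B_1\cdots B_t$ has finite dimension $D$, then the same bound holds with
$1-\delta/2$ replaced by $1-\delta/2-2\sqrt{t\varepsilon D}$.
\end{theorem}

\begin{proof}
Let $\tau_{m,k}$ be the image of $\rho_{m,k}/(\nM\nK)$ on $B_1\cdots B_t$. States
that a decoder distinguishes without error have orthogonal supports, so
Proposition~\ref{prop:attack} applies. Eve can produce $B_1\cdots B_t$ from $A$
and test for $|\phi\rangle$. If the test succeeds, her posterior distribution is
$p$, and \eqref{eq:security} says that
$\sum_m\min\{p(m),1/\nM\}\geq1-\delta/2$. For every $x\geq0$,
\begin{equation}
x^{1/t}\geq\nM^{1-1/t}\min\{x,1/\nM\}. \label{eq:scalar}
\end{equation}
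Summing over $x=p(m)$, using \eqref{eq:renyi}, and letting $\gamma\rightarrow0$
proves the first claim.

For the second claim, let $|\phi\rangle$ attain the maximum $s$. Averaging over
a product basis shows that $s\geq1/D$. Let $\Lambda_{m}^{i,k}$ be the decoder
for $B_i$, and define
\[
\Lambda_{m,k}\equiv\bigotimes_i\Lambda_{m}^{i,k},\qquad
p'(m,k)\equiv\frac1s\langle\phi|\Lambda_{m,k}\tau_{m,k}\Lambda_{m,k}|\phi\rangle .
\]
As in the proposition,
$p'(m,k)\leq\prod_i\Vert\Lambda_m^{i,k}\phi_i\Vert^2\leq\prod_i\langle\phi_i|\Lambda_m^{i,k}|\phi_i\rangle$,
so that $p'(m)\equiv\sum_kp'(m,k)$ satisfies $\sum_mp'(m)^{1/t}\leq\nK$. The
triangle inequality and the union bound give
\[
\sum_{m,k}\Big(\sqrt{p(m,k)}-\sqrt{p'(m,k)}\Big)^2
\leq\frac1s\sum_{m,k}\big\Vert\tau_{m,k}^{1/2}(I-\Lambda_{m,k})\phi\big\Vert^2
\leq\frac1s\sum_{m,k}\Tr\{\tau_{m,k}(I-\Lambda_{m,k})\}\leq t\varepsilon D .
\]
Since $(x-x')_+\leq2\sqrt{x}\,|\sqrt{x}-\sqrt{x'}|$, the Cauchy--Schwarz
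inequality yields $\sum_m(p(m)-p'(m))_+\leq2\sqrt{t\varepsilon D}$. Hence
$\sum_m\min\{p'(m),1/\nM\}\geq1-\delta/2-2\sqrt{t\varepsilon D}$, and we conclude
by applying \eqref{eq:scalar} to $p'$.
\end{proof}

On a lossy channel, decoding sometimes fails because too little arrives. The
receiver can usually recognize this event without the key, for instance by
counting erasures or photons. We say that a protocol has \textit{heralded
failures} if the receiver starts with a key-independent instrument that accepts
or rejects, and decodes without error whenever it accepts.

\begin{corollary}
\label{cor:heralded}
Consider a pointwise $\delta$-secure strong locking protocol for any number of
uses of a $t$-extendible channel. If its failures are heralded and have
probability less than $1/t$, then $\nK\geq(1-\delta/2)\nM^{1-1/t}$.
\end{corollary}

\begin{proof}
Eve produces $t$ channel outputs and runs the receiver's instrument on each. By
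the union bound, all of them accept with positive probability. Let $\tau_{m,k}$
be the unnormalized states on this event. Each marginal $\tau_{m,k}^{B_i}$ is
dominated by the receiver's unnormalized state on acceptance, so these marginals
have orthogonal supports for different $m$. Joint acceptance followed by a
successful test for $|\phi\rangle$ is one outcome of a measurement on the channel
input. We can therefore finish as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Ciphers that meet the bound}

The attack suggests a defense. Alice spends key on hiding the redundancy of an
erasure code, so that the shares become independent, and she then locks each
share separately. The locks conceal this key along with the message. She can
therefore use the same key a second time, as a one-time pad for more message
bits. The first step alone would need $t-1$ bits of key for each message bit,
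and the second brings the cost down to $1-1/t$.

\begin{theorem}
\label{thm:achieve}
Let $1\leq r\leq n$ and $\delta\in(0,1/2)$, and let $d=2^{n\ell}$ with $\ell$
sufficiently large. There is a pointwise $\delta$-secure cipher whose ciphertext
consists of $n$ shares of dimension $d$, which can be decoded without error from
any $r$ of the shares, and for which
\[
\nM=d^{\,r},\qquad
\log\nK=\Big(1-\frac rn\Big)\log\nM+O\Big(n\log\frac n\delta\Big).
\]
\end{theorem}

\begin{proof}
Let $\mathbb{F}$ be the field with $2^\ell\geq n$ elements. Let
$C\subseteq\mathbb{F}^n$ be a Reed--Solomon code of dimension $r$, so that any
$r$ coordinates determine a codeword, and fix a subspace $C'$ with
$\mathbb{F}^n=C\oplus C'$. We regard a tuple of vectors in $\mathbb{F}^n$ as a
matrix with $n$ rows.

A message is a pair $(u,v)\in C^{r}\times C^{n-r}$, and there are
$2^{\ell rn}=d^{\,r}$ of them. The main part of the key is a uniform
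$z\in(C')^{r}$, which has $\ell r(n-r)=(1-r/n)\log\nM$ bits. The sets $(C')^{r}$
and $C^{n-r}$ have the same size, and we fix a bijection $\beta$ from the first
to the second. Alice computes
\[
x\equiv u+z\in\mathbb{F}^{n\times r},\qquad c\equiv v+\beta(z)\in C^{n-r}.
\]
Share $i$ has two registers. The first holds the row $x_i$, encrypted into
$\ell r$ qubits by the cipher of Theorem~\ref{thm:FHS} with parameter $\delta/n$
and with an independent key. The second holds the row $c_i$ in the standard
basis of $\ell(n-r)$ qubits. The share has dimension $d$, and the key has the
stated length. Given the key and any $r$ shares, Bob recovers $r$ rows of $u$
and of $v$, and hence the message.

We now check security. The map $(u,v,z)\mapsto(x,c)$ is a bijection onto
$\mathbb{F}^{n\times r}\times C^{n-r}$, so $x$ and $c$ are uniform and
independent. The left-hand side of \eqref{eq:security} is convex in the
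posterior, so it suffices to bound it when Eve is also told $c$. For a given
outcome and a given $c$, the posterior probability of $x$ is proportional to
\[
\Tr\{\Gamma\,(\sigma_{x_1}\otimes\cdots\otimes\sigma_{x_n})\}
\]
for some $\Gamma\geq0$, where $\sigma_{x_i}$ is the FHS ciphertext averaged over
its key. If we fix $x_1,\ldots,x_{i-1}$ and sum over $x_{i+1},\ldots,x_n$, this
expression becomes $\Tr\{\Gamma'\sigma_{x_i}\}$ for a positive operator
$\Gamma'$. A multiple of $\Gamma'$ is a POVM element, so the conditional
distribution of $x_i$ is within $\delta/n$ of uniform. Replacing the $n$
conditional distributions by uniform ones, one at a time, shows that the
posterior of $x$ is within $\delta$ of uniform. Finally, for fixed $c$, the map
$x=u+z\mapsto(u,c-\beta(z))$ is a bijection onto the set of messages.
\end{proof}

Taking $r=1$ and $n=t$ shows that Theorem~\ref{thm:main} is tight up to
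$O(t\log(t/\delta))$ bits. The two theorems also combine into a Singleton-type
bound for locking.

\begin{corollary}
\label{cor:region}
Fix $\delta\in(0,1/2)$ and integers $r$ and $n$ with $r$ dividing $n$. Consider
pointwise $\delta$-secure ciphers with $n$ shares of dimension $d$ that can be
decoded without error from any $r$ shares. Such ciphers exist with
$(\mu+o(1))\log d$ message bits and $(\kappa+o(1))\log d$ key bits, as
$d\rightarrow\infty$, if and only if
\[
0\leq\mu\leq r\qquad\text{and}\qquad\kappa\geq(1-r/n)\,\mu .
\]
\end{corollary}

\begin{proof}
A set of $r$ shares holds at most $d^{\,r}$ perfectly distinguishable states,
which gives $\mu\leq r$. The shares split into $t=n/r$ groups of size $r$, and
Theorem~\ref{thm:main} gives the bound on $\kappa$. Conversely, we apply
Theorem~\ref{thm:achieve} in a subspace of each share of dimension
$d^{\,\mu/r+o(1)}$, and ignore any surplus key.
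\end{proof}

\subsection{Examples}

\begin{example}[Erasure channel]
Take $n$ uses of a $d$-dimensional erasure channel with erasure probability
$p=1-1/t$, where $t\geq2$. By Corollary~\ref{cor:heralded}, a pointwise secure
protocol with rare, heralded failures needs at least $p$ bits of key for each
message bit, up to an additive constant. Now use Theorem~\ref{thm:achieve} with
$r=\lfloor(1-p-\gamma)n\rfloor$ for a small $\gamma>0$, taking $n$ large and then
$d$ large. Failures are heralded and improbable, the rate approaches
$(1-p-\gamma)\log d$, and the ratio of key to message approaches $p+\gamma$. For
this class of protocols, the best ratio in high dimensions is thus exactly the
erasure probability. It can be approached at rates arbitrarily close, in
relative terms, to the classical capacity.
\end{example}

\begin{example}[Retransmission]
The single-photon enigma machine deals with loss by sending a lost message again
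\cite{QEM}. Guha \textit{et al.} point out that its security then rests on Eve
attacking the transmissions separately \cite{GHK14}. Theorem~\ref{thm:main}
prices the joint attack. If Eve can collect $t$ transmissions, each of which
decrypts without error, then pointwise security needs a total key of
$(1-1/t)\log\nM-O(1)$ bits. In particular, a fresh short key for each
transmission does not help.
\end{example}

\begin{example}[Multiphoton ciphers]
Suppose that every ciphertext has exactly $tr$ photons, in any number of modes,
and that it can be decoded without error whenever $r$ of them survive uniform
loss. The symmetric subspace of $tr$ photons is contained in the $t$-fold tensor
power of the symmetric subspace of $r$ photons, and each factor carries the
state of the $r$ survivors. The cipher is thus readable $t$ times without error.
If it is pointwise secure, then \eqref{eq:main} applies, however many modes it
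uses.
\end{example}

\section{Loss divides the strength of the key}
\label{sec:strength}

We now drop both exact decoding and pointwise security. The figure of merit in
this section concerns an adversary who keeps only a classical record of the
ciphertext.

\begin{definition}[Late-key success probability]
For a cipher $\{\rho_{m,k}\}$, let $\plate$ be the supremum, over
key-independent measurements on $A$, of the probability of guessing $M$ from the
outcome together with $K$.
\end{definition}

This is the setting of untelegraphable encryption \cite{CKNY24,BCR25}, and also
of protocols that let the key become public once Eve's memory has decohered. It
bears on ordinary locking too. An outcome determines a list of at most $\nK$
guesses, one for each key, so a cipher that is $\delta$-secure on average has
\begin{equation}
\plate\leq\frac{\nK}{\nM}+\frac\delta2 . \label{eq:late-vs-lock}
\end{equation}
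It is known that a channel with very many outputs is nearly classical on most of
them \cite{BPH15}, and that for a fixed cipher, cloning to $t$ receivers becomes
equivalent to measuring as $t\rightarrow\infty$ \cite{BCR25}. The next theorem
gives a bound that depends on the key length and not on the dimension.

\begin{theorem}
\label{thm:late}
If a cipher is readable $t$ times with error $\varepsilon\leq1/2$, then
\[
(1-\varepsilon)\log\frac1{\plate}\leq
\frac{\log\nK+\varepsilon\log\nM+h_2(\varepsilon)}{t}+h_2(\varepsilon).
\]
In particular, $\plate\geq\nK^{-1/t}$ when $\varepsilon=0$.
\end{theorem}

The proof rests on a lemma. It says that a system which adds little information
to what Eve already holds can be imitated from a measurement record, with a
corresponding probability. The lemma belongs with the lower bounds on
conditional mutual information in Refs.~\cite{BCY11,LW14,FR15,CEMI}, and we prove
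it in Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:imitate}
Let $\sum_x|x\rangle\langle x|\otimes\tau_x$ be a state on finite-dimensional
systems $XBE$. Let $0\leq\Gamma_x\leq I$ be operators on $E$ with
$\sum_x\Tr\{\tau_x^E\Gamma_x\}\geq1-\varepsilon$, where $0\leq\varepsilon<1$.
Define
\[
p\equiv\sup\sum_{x,y}\Tr\{N_y\tau_x^B\}\,\langle\chi_y|\Gamma_x|\chi_y\rangle,
\]
where the supremum is over POVMs $\{N_y\}$ on $B$ and unit vectors
$|\chi_y\rangle$ in $E$. Then
\[
(1-\varepsilon)\log\frac1p\leq I(X;E|B)+h_2(\varepsilon).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:late}]
Suppose first that $B_1,\ldots,B_t$ are finite-dimensional, and set $X=(M,K)$.
Data processing and Fano's inequality give
\[
H(X|B_1)\leq h\equiv\log\nK+\varepsilon\log\nM+h_2(\varepsilon).
\]
Let $B_{t+1}$ be a classical copy of $X$. By the chain rule,
\[
H(X|B_1)=\sum_{j=2}^{t+1}I(X;B_j|B_1\cdots B_{j-1}),
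\]
so one of these $t$ terms is at most $h/t$. For that $j$, we apply
Lemma~\ref{lem:imitate} with $B=B_1\cdots B_{j-1}$, $E=B_j$, and
$\Gamma_{(m,k)}=\Lambda_m^{k}$ the decoder for $B_j$. (The decoder for $B_{t+1}$
simply reads $m$.) Eve can produce $B$ from $A$ and measure $\{N_y\}$. When she
learns $k$, she guesses $m$ with probability
$\langle\chi_y|\Lambda_m^k|\chi_y\rangle$. Hence $\plate\geq p$, and the bound
follows.

In infinite dimensions, we apply to each $B_i$ a channel that acts as the
identity on a large finite-dimensional subspace and replaces its complement by a
fixed state. There are finitely many ciphertexts, so the decoding errors increase
by an amount that tends to zero as the subspace grows. The bound, with the Fano
terms evaluated at the actual errors, passes to the limit.
\end{proof}

For example, consider protocols for $n$ uses of a $t$-extendible channel, with
vanishing error, message rate $R$, and key rate $\kappa$. Then
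$\plate\geq2^{-n\kappa/t-o(n)}$. If $R>(1+1/t)\kappa$, then
\eqref{eq:late-vs-lock} shows that the average leakage $\delta$ is at least
$2^{-n\kappa/t-o(n)}$ as well.

The exponent in Theorem~\ref{thm:late} is the right one for every $t$. It is
attained by $t$ copies of a qudit encoded in a random basis, which in optical
terms is the machine of Ref.~\cite{QEM} fed with $t$ photons.

\begin{theorem}
\label{thm:late-tight}
For all integers $t\geq1$ and $d\geq2$, there is a cipher with $\nM=d$ and
$\nK=d^{\,t}$ that is readable $t$ times without error and has
\[
\plate\leq C_t\,(\log d)^{\max\{t,3\}}\,\nK^{-1/t},
\]
where $C_t$ depends only on $t$.
\end{theorem}

The proof is in Appendix~\ref{app:tight}.

\section{Coherent-state protocols need a linear key under any loss}
\label{sec:coherent}

Following Ref.~\cite{GHK14}, a \textit{coherent-state protocol} is a cipher whose
ciphertexts are $n$-mode coherent states $|\alpha(m,k)\rangle$, with
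$\alpha(m,k)\in\mathbb{C}^n$ a function of the message and the key. The basic
$\alpha\eta$ cipher \cite{BCKY03} is an example. We impose no energy constraint
and no structure on the codebook, but the definition does exclude private
randomness at the sender.

Over a pure-loss channel of transmissivity $\eta$, Bob receives
$|\sqrt\eta\,\alpha\rangle$. Eve holds $|\sqrt\theta\,\alpha\rangle$, where
$\theta=1$ for strong locking and $\theta=1-\eta$ for weak locking. The bounds in
Ref.~\cite{GHK14} let Eve use heterodyne detection. Here she attenuates her light
by a suitable amount and then performs the square-root measurement for the whole
codebook.

\begin{theorem}
\label{thm:coherent}
Let $0<\eta<\theta\leq1$. Suppose that Bob decodes a coherent-state protocol with
error $\varepsilon\leq1/2$, and set
$h\equiv\log\nK+\varepsilon\log\nM+h_2(\varepsilon)$. Then Eve has a measurement
whose outcome $Y$ satisfies
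\[
H(M|Y)\leq h+n\,g\!\left(\frac{\eta\,h\ln2}{(\theta-\eta)\,n}\right).
\]
\end{theorem}

\begin{proof}
Let $Z\equiv\alpha(M,K)$, with distinct values $z$ and probabilities $p_z>0$. For
$u>0$, let $S(u)$ be the entropy of
$\sum_zp_z|\sqrt u\,z\rangle\langle\sqrt u\,z|$. This state has the same nonzero
spectrum as the Gram matrix
\[
G(u)_{zz'}\equiv\sqrt{p_zp_{z'}}\,
\exp\Big[u\sum_{i=1}^n\Big(\bar z_iz_i'-\tfrac12|z_i|^2-\tfrac12|z_i'|^2\Big)\Big].
\]
Distinct coherent states are linearly independent, so $G(u)$ is positive definite
and $S$ is differentiable. Writing $B$ for Bob's system, we have
\[
S(\theta)-S(\eta)\leq H(Z)-I(Z;B)=H(Z|B)\leq H(MK|B)\leq h .
\]
The first inequality uses $S(\theta)\leq H(Z)$ and $S(\eta)=I(Z;B)$. The second
holds because $Z$ is a function of $MK$, and the third is Fano's inequality. By
the mean value theorem, there is a $u\in(\eta,\theta)$ with
\begin{equation}
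S'(u)\leq\frac h{\theta-\eta}. \label{eq:slope}
\end{equation}

Eve attenuates her state to $|\sqrt u\,Z\rangle$ and performs the square-root
measurement. Her outcome $Y$ is a value of $Z$, and
$\Pr\{Z=z,Y=z'\}=|(\sqrt G)_{zz'}|^2$ with $G=G(u)$ \cite{HJSWW96}. We claim that
\eqref{eq:slope} forces $Y$ to be close to $Z$. Let $L_i$ be the diagonal matrix
with entries $\bar z_i$. Differentiating each entry of $G$ gives
\[
G'=\sum_i\Big(L_iGL_i^\dag-\tfrac12L_i^\dag L_iG-\tfrac12GL_i^\dag L_i\Big).
\]
Let $G=\sum_a\lambda_a|a\rangle\langle a|$ be a spectral decomposition, and set
$w_{ab}\equiv\sum_i|\langle a|L_i|b\rangle|^2$. Then
\begin{align*}
S'(u)\ln2&=-\Tr\{G'\ln G\}\\
&=\sum_{a,b}w_{ab}\Big(\lambda_b\ln\frac{\lambda_b}{\lambda_a}-\lambda_b+\lambda_a\Big)\\
&\geq\sum_{a,b}w_{ab}\big(\sqrt{\lambda_a}-\sqrt{\lambda_b}\big)^2\\
&=\sum_{z,z'}|(\sqrt G)_{zz'}|^2\,\Vert z-z'\Vert^2
=\mathbb{E}\Vert Z-Y\Vert^2 .
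\end{align*}
The first equality uses $\Tr G'=0$. In the second we have added
$\sum_{a,b}w_{ab}(\lambda_a-\lambda_b)=\sum_i\Tr\{G[L_i,L_i^\dag]\}$, which is
zero. The inequality follows from $\ln x\geq1-1/x$ with
$x=\sqrt{\lambda_b/\lambda_a}$. The next equality evaluates the squared
Hilbert--Schmidt norms of the commutators $[L_i,\sqrt G]$ in two different bases.
Thus $\mathbb{E}\Vert Z-Y\Vert^2\leq h\ln2/(\theta-\eta)$.

It remains to turn this into a bound on entropy. For the analysis only, adjoin
to the classical variables $M$, $K$, and $Y$ a system $\hat B$ in the state
$|\sqrt\eta\,Z\rangle$. The state of $MK\hat B$ is the same as that of $MKB$, and
$\hat B$ is pure given $MK$. Therefore
\[
H(M|Y)\leq H(MK|Y)=H(MK|Y\hat B)+H(\hat B|Y)\leq h+H(\hat B|Y).
\]
Displacing $\hat B$ by $-\sqrt\eta\,Y$ does not change $H(\hat B|Y)$, and it
leaves $n$ modes with total mean photon number
$\eta\,\mathbb{E}\Vert Z-Y\Vert^2$. Conditioning does not increase entropy, and a
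state of $n$ modes with total mean photon number $N$ has entropy at most
$n\,g(N/n)$. Since $g$ is increasing, the theorem follows.
\end{proof}

\begin{corollary}
\label{cor:coherent}
Let $0<\eta<\theta\leq1$. Consider coherent-state protocols with vanishing error,
message rate $R$, and key rate $\kappa$, for which Eve's accessible information
about $M$ is $o(n)$. Then
\[
R\leq\kappa+g\!\left(\frac{\eta\,\kappa\ln2}{\theta-\eta}\right).
\]
In particular, for coherent-state protocols, the strong locking capacity of the
pure-loss channel is zero for every $\eta<1$, and its weak locking capacity is
zero for every $\eta<1/2$.
\end{corollary}

\begin{proof}
We have $H(M|Y)\geq nR-o(n)$ for every measurement, and $h/n\rightarrow\kappa$.
This gives the inequality. For the capacities we set $\kappa=0$, and we note that
either criterion of Section~\ref{sec:review}, with $\delta\rightarrow0$, makes
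the accessible information $o(n)$ by continuity of entropy.
\end{proof}

\begin{remark}
The statement about strong locking extends to pure loss followed by any other
channel, such as added noise or amplification, because the later channel can be
absorbed into Bob's decoder.
\end{remark}

\section{Conclusion}
\label{sec:end}

We have determined the key length of pointwise secure ciphers that decrypt
exactly from a fraction $1/t$ of the ciphertext. It is $1-1/t$ times the message
length, up to an additive constant. Such ciphers do beat the one-time pad at
every level of loss, but only by the fraction that arrives. With decoding errors
allowed, we showed that the same loss divides the strength of the key by $t$
against an adversary who learns the key late. We also showed that coherent-state
protocols lose their whole strong locking capacity to an arbitrarily small amount
of loss.

The main question left open is whether \eqref{eq:main} survives, at the level of
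rates, when the decoding error is merely small and security holds only on
average. It would follow from the inequality
\[
\sum_{i=1}^tI(X;B_i)-I(X;B_1\cdots B_t)\leq(t-1)\,I_{\acc}(X;B_1\cdots B_t)
\]
for classical $X$, which we conjecture and have not been able to prove. A second
question is whether the fraction $1-r/n$ in Theorem~\ref{thm:achieve} is optimal
when $r<n/2$ does not divide $n$. In that case Theorem~\ref{thm:main} gives only
$1-1/\lfloor n/r\rfloor$.

We do not claim that Corollary~\ref{cor:coherent} is tight at positive key rates.
It would be interesting to know whether every ensemble of coherent states has
accessible information at least $S(1)-S'(1)$, in the notation of
Section~\ref{sec:coherent}. Heterodyne detection of a Gaussian ensemble meets
this bound with equality, because the quantity $g(N_S)-\log(1+N_S)$ of
Ref.~\cite{GHK14} equals $N_S\,g'(N_S)$. Finally, Theorem~\ref{thm:coherent} does
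not cover senders who randomize their coherent states privately.

\appendix

\section{Proof of Lemma~\ref{lem:imitate}}
\label{app:lemma}

We start with a norm bound, proved by the same device as
Proposition~\ref{prop:attack}. If $a_x$, $b_x$, and $c_x$ are positive operators
on three finite-dimensional spaces, then
\begin{equation}
\Big\Vert\sum_xa_x\otimes b_x\otimes c_x\Big\Vert\leq
\max_{\xi,\phi,\chi}\sum_x\Vert a_x\xi\Vert\,\Vert b_x\phi\Vert\,\Vert c_x\chi\Vert,
\label{eq:norm}
\end{equation}
where the maximum is over unit vectors. Indeed, let $\Phi$ be an eigenvector for
the largest eigenvalue $\nu$, and let $\xi\otimes\phi\otimes\chi$ maximize
$s\equiv|\langle\xi\otimes\phi\otimes\chi|\Phi\rangle|>0$. Then
\[
\nu s=\Big|\sum_x\langle a_x\xi\otimes b_x\phi\otimes c_x\chi|\Phi\rangle\Big|
\leq s\sum_x\Vert a_x\xi\Vert\,\Vert b_x\phi\Vert\,\Vert c_x\chi\Vert .
\]
We also use a standard fact about typical subspaces \cite{Wilde}. For a state
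$\rho$ and $\gamma>0$, projectors of rank at most $2^{n(H(\rho)-\gamma)}$ have
expectation tending to zero in $\rho^{\otimes n}$. We call this the \textit{rank
bound}.

\begin{proof}[Proof of Lemma~\ref{lem:imitate}]
By continuity we may assume that $\varepsilon>0$. The hypothesis implies that
$p>0$.

\smallskip
\textit{A dual operator.} The optimization defining $p$ is a discrimination
problem for the operators $\sum_x\langle\chi|\Gamma_x|\chi\rangle\tau_x^B$,
indexed by unit vectors $\chi$. Duality for such problems \cite{YKL75}, applied
to finite sets of vectors and extended by compactness, gives an operator $W$ on
$B$ with $\Tr W=p$ that dominates all of them. With $\rho\equiv\sum_x\tau_x$,
define
\[
\omega_x\equiv\frac{1-\varepsilon}{p}\,\Gamma_x+\varepsilon I,\qquad
\sigma\equiv\frac{1-\varepsilon}{p}\,W+\varepsilon\rho^B .
\]
Then $\sigma$ is a state, and for every $T\geq0$ on $E$,
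\begin{equation}
\sum_x\Tr\{T\omega_x\}\,\tau_x^B\leq\Tr\{T\}\,\sigma. \label{eq:dual}
\end{equation}
Concavity of the logarithm gives
$\log\omega_x\geq\Gamma_x\log\big(\frac{1-\varepsilon}{p}+\varepsilon\big)+(I-\Gamma_x)\log\varepsilon$,
and so
\[
w\equiv\sum_x\Tr\{\tau_x^E\log\omega_x\}\geq(1-\varepsilon)\log\frac1p-h_2(\varepsilon).
\]
It remains to show that $w\leq I(X;E|B)$.

We pass to $n$ copies and use a bold subscript $\bx=(x_1,\ldots,x_n)$ for tensor
products. For every unit vector $\chi$ in $E^n$,
\begin{equation}
\sum_{\bx}\langle\chi|\omega_{\bx}|\chi\rangle\,\tau_{\bx}^B\leq\sigma^{\otimes n}.
\label{eq:dual-n}
\end{equation}
To see this, fix $x_1,\ldots,x_{n-1}$ and apply \eqref{eq:dual} to the positive
operator
\[
T=\Tr_{E_1\cdots E_{n-1}}\{(\omega_{x_1}\otimes\cdots\otimes\omega_{x_{n-1}}\otimes I)|\chi\rangle\langle\chi|\},
\]
and then continue in the same way with the remaining copies.

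\smallskip
\textit{Operators on $B^n$ and $E^n$.} Fix $\gamma>0$ and define
\begin{align*}
c_{\bx}&\equiv\{\omega_{\bx}\geq2^{n(w-\gamma)}\}, &
P_{\bx}&\equiv\{\tau_{\bx}^B\geq2^{-n(H(XB)+\gamma)}\},\\
Q_B&\equiv\{\sigma^{\otimes n}\leq2^{-n(H(B)-\gamma)}\}, &
b_{\bx}&\equiv Q_BP_{\bx}Q_B .
\end{align*}
By the law of large numbers, $\sum_{\bx}\Tr\{\tau_{\bx}^Ec_{\bx}\}$ and
$\sum_{\bx}\Tr\{\tau_{\bx}^BP_{\bx}\}$ tend to one. The projector $I-Q_B$ has
rank at most $2^{n(H(B)-\gamma)}$, so by the rank bound
$\Tr\{(\rho^B)^{\otimes n}Q_B\}$ tends to one as well. The gentle measurement
lemma and the union bound then give
\begin{equation}
\sum_{\bx}\Tr\{\tau_{\bx}(b_{\bx}\otimes c_{\bx})\}\rightarrow1. \label{eq:pass}
\end{equation}
On the other hand, $c_{\bx}^2\leq2^{-n(w-\gamma)}\omega_{\bx}$ and
$b_{\bx}^2\leq b_{\bx}\leq2^{n(H(XB)+\gamma)}Q_B\tau_{\bx}^BQ_B$. By
\eqref{eq:dual-n}, all unit vectors $\phi$ and $\chi$ therefore satisfy
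\begin{equation}
\sum_{\bx}\Vert b_{\bx}\phi\Vert^2\,\Vert c_{\bx}\chi\Vert^2\leq2^{n(H(X|B)-w+3\gamma)}.
\label{eq:bc}
\end{equation}

\smallskip
\textit{Operators on a reference system.} Let $|\Psi\rangle$ on $RBE$ purify
$\rho$, and let $\rho^R$ be its marginal on $R$. There is a POVM $\{F_x\}$ on $R$
with $\tau_x=\Tr_R\{F_x|\Psi\rangle\langle\Psi|\}$ \cite{HJW93}. Define
\begin{align*}
Q_R&\equiv\{(\rho^R)^{\otimes n}\geq2^{-n(H(BE)+\gamma)}\}, &
\lambda&\equiv2^{-n(H(X|BE)-2\gamma)},\\
V_{\bx}&\equiv F_{\bx}^{1/2}Q_R, &
S_{\bx}&\equiv\{V_{\bx}V_{\bx}^\dag>\lambda\},
\end{align*}
and set $a_{\bx}\equiv V_{\bx}^\dag(I-S_{\bx})V_{\bx}$. Then
$\Vert a_{\bx}\Vert\leq\lambda$ and $\sum_{\bx}a_{\bx}\leq I$, so that
\begin{equation}
\sum_{\bx}\Vert a_{\bx}\xi\Vert^2\leq\lambda \label{eq:a}
\end{equation}
for every unit vector $\xi$.

We claim that the expectation of $\sum_{\bx}a_{\bx}\otimes b_{\bx}\otimes c_{\bx}$
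in $|\Psi\rangle^{\otimes n}$ tends to one. With $F_{\bx}$ in place of $a_{\bx}$,
this is \eqref{eq:pass}. Replacing $F_{\bx}$ by $Q_RF_{\bx}Q_R$ changes the
expectation by $o(1)$, because the operator has norm at most one and $Q_R$
accepts with probability tending to one. Replacing $Q_RF_{\bx}Q_R$ by $a_{\bx}$
then lowers it by at most
\begin{equation}
\sum_{\bx}\Tr\{S_{\bx}V_{\bx}(\rho^R)^{\otimes n}V_{\bx}^\dag\}\leq
\sum_{\bx}\Tr\{S_{\bx}F_{\bx}^{1/2}(\rho^R)^{\otimes n}F_{\bx}^{1/2}\}.
\label{eq:discard}
\end{equation}
The right-hand side is the expectation of the projector
$\bigoplus_{\bx}S_{\bx}$ in $n$ copies of the state
$\bigoplus_xF_x^{1/2}\rho^RF_x^{1/2}$. This state has entropy $H(XBE)$, because
its blocks have the same nonzero spectra as the $\tau_x$. The projector has rank
at most
\[
\lambda^{-1}\sum_{\bx}\Tr\{V_{\bx}V_{\bx}^\dag\}=\lambda^{-1}\Tr Q_R\leq2^{n(H(XBE)-\gamma)} .
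\]
So \eqref{eq:discard} tends to zero by the rank bound, which proves the claim.

We now combine the claim with \eqref{eq:norm}, the Cauchy--Schwarz inequality,
\eqref{eq:bc}, and \eqref{eq:a}, and obtain
\[
1-o(1)\leq2^{n(I(X;E|B)-w+5\gamma)/2}.
\]
Hence $w\leq I(X;E|B)+5\gamma$, and $\gamma$ was arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{thm:late-tight}}
\label{app:tight}

Let $D\equiv d^{\,t}$, and let $U_1,\ldots,U_D$ be independent Haar-random
unitaries on $\mathbb{C}^d$. The ciphertexts
$|\psi_{m,k}\rangle\equiv(U_k|m\rangle)^{\otimes t}$ are readable $t$ times
without error. On $\mathbb{C}^D$, define
\[
N_k(\phi)\equiv\max_m|\langle\psi_{m,k}|\phi\rangle|,\qquad
\Delta\equiv\sup_{\Vert\phi\Vert\leq1}\sum_kN_k(\phi)^2 .
\]
Eve loses nothing by using a rank-one POVM
$\{\mu_y|\phi_y\rangle\langle\phi_y|\}$, and its weights sum to $D$. Her success
probability is then at most
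\[
\frac1{dD}\sum_y\mu_y\sum_kN_k(\phi_y)^2\leq\frac\Delta d .
\]
Since $d=\nK^{1/t}$, it suffices to show that
$\mathbb{E}\Delta\leq C_t(\log d)^{\max\{t,3\}}$. We follow the chaining method
of Rudelson and Vershynin \cite{RV08}. Below, $C$ denotes absolute constants.

Let $\phi$ be a fixed unit vector and let $j\equiv\lceil\log d\rceil$. The
average of $|\psi_{m,k}\rangle\langle\psi_{m,k}|^{\otimes j}$ is the maximally
mixed state on the symmetric subspace of $tj$ qudits, whose dimension is at least
$d^{\,tj}/(tj)!$. Hence
\[
\mathbb{E}N_k(\phi)^2\leq\Big(\sum_m\mathbb{E}|\langle\psi_{m,k}|\phi\rangle|^{2j}\Big)^{1/j}
\leq\frac{2(tj)^t}{D}.
\]
Symmetrization with independent random signs $s_k$ now gives
\begin{equation}
\mathbb{E}\Delta\leq2(tj)^t+2\,\mathbb{E}\sup_{\Vert\phi\Vert\leq1}\Big|\sum_ks_kN_k(\phi)^2\Big| .
\label{eq:symm}
\end{equation}

Fix the unitaries and set $\Vert\phi\Vert_*\equiv\max_kN_k(\phi)$, which is at
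most $\Vert\phi\Vert$. Each $N_k$ is a seminorm, so on the unit ball
\[
\sum_k\big(N_k(\phi)^2-N_k(\phi')^2\big)^2\leq4\Delta\,\Vert\phi-\phi'\Vert_*^2 .
\]
Let $\mathsf{N}(u)$ be the number of $\Vert\cdot\Vert_*$-balls of radius $u$
needed to cover the unit ball. By Dudley's inequality \cite{LT91}, the average
over signs of the supremum in \eqref{eq:symm} is at most
\[
C\sqrt\Delta\int_0^1\sqrt{\ln\mathsf{N}(u)}\,du .
\]
The seminorm $\Vert\cdot\Vert_*$ is the maximum modulus of $dD$ linear
functionals of norm one, so its mean on a standard Gaussian vector is at most
$C\sqrt{\ln(dD)}$. The dual Sudakov inequality \cite{LT91} then gives
$\sqrt{\ln\mathsf{N}(u)}\leq C\sqrt{\ln(dD)}/u$. A volume comparison gives
$\ln\mathsf{N}(u)\leq2D\ln(3/u)$. Using the first estimate above $u=D^{-1/2}$ and
the second below it, we find that the integral is at most $C(\ln(dD))^{3/2}$.
Thus \eqref{eq:symm} and Jensen's inequality yield
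\[
\mathbb{E}\Delta\leq2(tj)^t+C(\ln(dD))^{3/2}\sqrt{\mathbb{E}\Delta},
\]
and so $\mathbb{E}\Delta\leq4(tj)^t+C(\ln(dD))^3$, as required.\hfill$\square$

\end{document}
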